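# Combined Complexity of Minor-Closed Query Classes on Treelike Instances via Persistent Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the combined complexity of conjunctive queries on instances of bounded treewidth. We introduce the *persistent treewidth* of a class of query graphs, which only counts cycles that can be made arbitrarily long or thick. Queries from a class of persistent treewidth at most $\tau\ge1$ can be evaluated on such instances in time $O(N^{3\tau+7})$, where $N$ is the total input size. Now suppose that the class is minor-closed, that the signature is part of the input, and that the exponential-time hypothesis holds. Then a class of persistent treewidth $\tau$ requires degree $\tau/\mathrm{polylog}\,\tau$, already for instance treewidth 4. Under the same assumptions, we obtain a dichotomy: a parameterization by minor-closed classes is fixed-parameter tractable exactly when, for some $r$, none of its classes contains all subdivisions or all thickenings of the $r\times r$ grid. The algorithm extends to intensional-clique-guarded Datalog of bounded arity, with rule bodies of unbounded size drawn from such classes.

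## 1 Introduction

The cost of evaluating a conjunctive query depends on the shapes of both the query and the database. Each has been understood separately. On arbitrary instances, queries of treewidth $w$ can be evaluated in polynomial time of degree $w+O(1)$. Under the exponential-time hypothesis (ETH), this degree is optimal up to a logarithmic factor [19]. On *treelike* instances, i.e., those of bounded treewidth, every fixed query can be evaluated in linear time [10]. However, the hidden constant cannot be polynomial in the query unless P = NP.

Amarilli, Bourhis, Monet and Senellart [1] asked which queries remain tractable on treelike instances when the query is part of the input. They parameterize both inputs, and look for a polynomial whose degree does not depend on the parameters. They obtain one for queries of bounded simplicial width, and for ICG-Datalog programs with small rule bodies. They also show that their method, compilation to tree automata, fails for queries of treewidth two. This does not rule out other algorithms, and leaves open the following question: *Which parameterized query classes are fixed-parameter tractable on treelike instances, and what determines the degree of the polynomial?*

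We answer it, under ETH, for classes of conjunctive queries defined by minor-closed classes of graphs, with the signature given as part of the input. This covers treewidth, pathwidth, treedepth, vertex cover number and every other minor-monotone parameter.

The answer rests on a simple intuition. Suppose that two variables are mapped to distant parts of a treelike instance. A small subquery can pass only a bounded amount of information between them, because it has to cross a small separator of the instance. A *long path* can pass more, through the position at which it crosses. So can *many parallel paths*, with one bit each. We prove that these two phenomena account for all of the complexity. The *persistent treewidth* of a class is, roughly, the largest treewidth that it achieves when every cycle must use a connection of one of these two kinds.

Our first contribution is an algorithm of degree $3\tau+7$ for any class of persistent treewidth at most $\tau$. The ordinary treewidth of the query, which can be arbitrarily larger, only affects the constant. The algorithm uses different decompositions of the query for different matches, depending on where the match lies in the instance. It relies on a structure theorem: every small set of variables extends to a small *frame*, around which the query has small separators once the atoms inside the frame are thinned to a forest.

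Our second contribution is a lower bound. Under ETH, every minor-closed class of persistent treewidth $\tau$ requires degree $\tau/\mathrm{polylog}\,\tau$. Persistent treewidth thus plays, on treelike instances, the role that treewidth plays on arbitrary ones.

Our third contribution is the resulting dichotomy for fixed-parameter tractability. There are just two obstructions, subdivided grids and thickened grids. The usual width parameters all fall on the hard side. The tractable side contains, for instance, planar queries parameterized by their number of interior variables.

**Outline.** Section 2 fixes notation and Section 3 reviews earlier work. Section 4 defines persistent treewidth and states the results with their consequences. We present the algorithm in Section 5, the structure theorem in Section 6, and the lower bounds in Section 7. Two graph-theoretic proofs are deferred to the appendix.

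## 2 Preliminaries

**Queries.** An *instance* $I$ is a nonempty finite set of facts, and $\mathrm{dom}(I)$ is the set of its elements, which we assume nonempty. Conjunctive queries (CQs) are Boolean and constant-free. The *primal graph* of a CQ joins two variables when they occur in a common atom. The primal graph of an instance is defined likewise, and its treewidth is the treewidth of the instance. For a class $\mathcal G$ of graphs, a *$\mathcal G$-query* is a CQ whose primal graph is in $\mathcal G$. We write $N$ for the total number of symbols in the query and the instance. Unlike in [1], the signature is part of the input unless we say otherwise.

A *parameterization* is a sequence $\mathcal G_1,\mathcal G_2,\dots$ of graph classes. Evaluation is *fixed-parameter tractable* (FPT) if a single algorithm evaluates $\mathcal G_j$-queries on instances of treewidth $k$ in time $f(j,k)\cdot N^c$, for some function $f$ and constant $c$. We do not require $f$ to be computable, and we indicate when it is.

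**Graphs.** Graphs are finite and simple. For a vertex set $C$, we write $\partial C$ for the set of vertices outside $C$ that have a neighbor in $C$. A *model* of $H$ in $G$ assigns disjoint connected *branch sets* of $G$ to the vertices of $H$, so that adjacent vertices get adjacent sets. If one exists, $H$ is a *minor* of $G$. By the *grid theorem* [22], the graphs that exclude a given planar minor have bounded treewidth, with a computable bound.

A *separation* of $G$ is a pair $(A,A')$ with $A\cup A'=V(G)$ and no edge between $A\setminus A'$ and $A'\setminus A$. Its *separator* is $A\cap A'$.

**Balanced separators.** A graph $J$ is *$s$-separable* if, for every $T\subseteq V(J)$, there is a set $X$ of at most $s$ vertices such that each component of $J-X$ contains at most $|T|/2$ vertices of $T$. The following facts are standard [21].

**Lemma 1.** *Graphs of treewidth less than $s$ are $s$-separable. If $J$ is $s$-separable, its cliques have at most $2s$ vertices. Moreover, any set $W$ of at most $2s+1$ vertices lies in a bag of some tree decomposition of $J$ with bags of size at most $3s+1$.*

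For the last claim, pad $W$ to size $2s+1$, take a separator $X$ for it, and create the bag $W\cup X$. Then, for each component $K$ of $J-X$, recurse on $J[K\cup X]$ with the set $(W\cap K)\cup X$.

## 3 Earlier Approaches

### 3.1 Restricting the Queries

On arbitrary instances, acyclic and bounded-treewidth queries are tractable [23, 12]. Grohe, Schwentick and Segoufin [17] showed that, among classes defined by primal graphs, only those of bounded treewidth are tractable unless FPT = W[1]. Grohe [16] extended this to bounded-arity query classes, up to equivalence. Marx [19] determined the degree up to a logarithmic factor under ETH. These lower bounds use small queries and instances of large treewidth, so they say nothing about treelike instances.

### 3.2 Restricting the Instances

Courcelle's theorem [10, 12] gives linear time on treelike instances, with the whole query as a parameter. At the other extreme, when the domain has fixed size, evaluation takes time $c^w N^{O(1)}$ for query treewidth $w$. The optimal base $c$ is known for several families of constraints; see, e.g., [15]. In our setting, both the query and the domain are large.

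### 3.3 Restricting Both

Sufficient conditions for tractability are known for quasi-guarded Datalog [14] and for some acyclic path queries [3]. The closest work is [1] and its journal version [2]. They achieve time linear in the product of the two input sizes, which is faster than our algorithm on the classes that they cover. Marx and Pilipczuk [20] classify subgraph isomorphism for a fixed list of parameters of both graphs, but injectivity makes that a different problem. We know of no earlier classification of the FPT cases, or of the degree, for CQs on treelike instances.

We borrow several ideas. The order on the instance is the one behind weak coloring numbers [18]. Enlarging a bag by the variables that it nearly determines is in the spirit of Bressan's decompositions for sparse graphs [7]. The long strips of Lemma 13 resemble those of Böhme, Maharry and Mohar [6], and the unavoidable minors of Geelen and Joeris [13]. The exchange argument of Lemma 14 follows the proof of the lean decomposition theorem in [4].

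## 4 Persistent Treewidth

**Definition 2.** A *template* is a graph $H$ whose edges are each labeled *plain*, *long* or *thick*, such that the plain edges form a forest. For $t\ge1$, the *inflation* $H[t]$ is obtained by replacing each long edge by a path with $t$ inner vertices, and each thick edge by $t$ parallel paths of length two. We set

$$\mathrm{tw}_t(G)=\max\{\mathrm{tw}(H) : H\text{ is a template and }H[t]\text{ is a minor of }G\}.$$

The *persistent treewidth* of a class $\mathcal G$ is $\mathrm{ptw}(\mathcal G)=\min_t\,\sup_{G\in\mathcal G}\mathrm{tw}_t(G)$.

When all edges are long (resp., thick), we call $H[t]$ a *subdivision* (resp., a *thickening*) of $H$. As $H$ is a minor of $H[t]$, which is a minor of $H[t+1]$, we have $\mathrm{tw}(G)\ge\mathrm{tw}_1(G)\ge\mathrm{tw}_2(G)\ge\cdots$.

For example, the graphs with at most $j$ vertices have treewidth up to $j-1$, but persistent treewidth at most 1. By contrast, the subdivisions of $K_j$ have persistent treewidth $j-1$.

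Our first main result needs no assumption on the class or on the signature.

**Theorem 3.** *There is an algorithm that, given $\tau\ge1$, a CQ $Q$ with primal graph $G$, and an instance $I$ of treewidth $k$, decides whether $I\models Q$. For every $t$ such that $\mathrm{tw}_t(G)\le\tau$, it runs in time*

$$f(t,\tau,k)\cdot N^3\cdot|\mathrm{dom}(I)|^{3\tau+4},$$

*where $f$ is computable. In particular, if $\mathrm{ptw}(\mathcal G)\le\tau$, then $\mathcal G$-queries can be evaluated on treelike instances in time $O(N^{3\tau+7})$.*

For minor-closed classes, this degree is optimal up to a polylogarithmic factor.

**Theorem 4.** *Assume ETH. There are constants $c$ and $\tau_0$ such that the following holds for every minor-closed class $\mathcal G$ and every integer $\tau$ with $\tau_0\le\tau\le\mathrm{ptw}(\mathcal G)$. No algorithm evaluates $\mathcal G$-queries, over binary signatures given in the input, on instances of treewidth at most 4 in time $O(N^{\tau/(\log\tau)^c})$.*

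Large persistent treewidth is always witnessed by one of two kinds of grids (see Appendix B).

**Proposition 5.** *For every $r$ there is $\tau$ such that every minor-closed class of persistent treewidth at least $\tau$ contains all subdivisions, or all thickenings, of the $r\times r$ grid.*

We can now state the dichotomy.

**Theorem 6.** *Let $\mathcal G_1,\mathcal G_2,\dots$ be minor-closed classes, and consider the following statements.*

1. *The values $\mathrm{ptw}(\mathcal G_j)$ are bounded by a constant independent of $j$.*
2. *For some $r$, no $\mathcal G_j$ contains all subdivisions of the $r\times r$ grid, and no $\mathcal G_j$ contains all its thickenings.*
3. *Evaluation is FPT, parameterized by $j$ and the instance treewidth.*
4. *Evaluation is FPT, parameterized by $j$, for binary signatures given in the input and instances of treewidth at most 2.*

*Then $(1)\Leftrightarrow(2)\Rightarrow(3)\Rightarrow(4)$. Under ETH, all four are equivalent.*

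*Proof.* The $r\times r$ grid has treewidth $r$ for $r\ge2$, so (1) implies (2). Proposition 5 gives the converse. Under (1), there are $\tau\ge1$ and thresholds $t_j$ such that $\mathrm{tw}_{t_j}\le\tau$ on $\mathcal G_j$, so Theorem 3 gives (3). The function of the parameters is computable whenever $j\mapsto t_j$ is. Clearly (3) implies (4). We show in Section 7 that (4) implies (2) under ETH. ∎

We close this section with some consequences.

**Hard parameters.** The failure of automata for bounded-treewidth queries [1] reflects the hardness of the problem itself. The following is proved in Section 7.

**Corollary 7.** *On instances of treewidth at most 2, evaluation is W[1]-hard when parameterized by the treewidth, pathwidth or feedback edge number of the query, even on a fixed signature of three binary relations. When the signature is part of the input, the same holds for treedepth and vertex cover number.*

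**A tractable parameter.** Let $\mathcal G_j$ be the class of graphs that have a plane drawing with at most $j$ vertices off the outer face. It is minor-closed. It contains all cycles, so its simplicial width is unbounded. It also contains a grid of side about $\sqrt j$, so evaluation on arbitrary instances is W[1]-hard.

Yet statement (2) holds with $r=3$. Indeed, let $t\ge j+3$. At most two middle vertices of an inflated thick edge lie on the outer face, so the thickening with parameter $t$ is not in $\mathcal G_j$. If the subdivision with parameter $t$ were in $\mathcal G_j$, each subdivided edge would have an inner vertex on the outer face, and would thus lie entirely on that face. But the $3\times3$ grid is not outerplanar. Hence evaluation is FPT on treelike instances.

**Recursive queries.** *ICG-Datalog* [1] is Datalog with stratified negation of intensional atoms, in which any two variables of an intensional literal of a rule body occur together in an extensional atom of that body. We can replace the bound on body size in [1] by a bound on persistent treewidth, at the price of a larger degree.

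**Corollary 8.** *Let $\mathrm{ptw}(\mathcal G)\le\tau$. ICG-Datalog programs of bounded arity whose rule bodies have primal graphs in $\mathcal G$ can be evaluated on treelike instances in time $N^{3\tau+O(1)}$.*

*Proof.* Call a tuple *guarded* if its distinct elements are pairwise adjacent in the primal graph of $I$. Each guarded tuple lies in a bag, so there are $O(N)$ of them of the relevant lengths. Rule bodies only inspect intensional facts on guarded tuples.

We evaluate the strata in order, and keep only such facts. When a stratum is finished, we also store the complements of its relations among guarded tuples, and use them for negated literals. None of this changes the domain or the primal graph of the instance, whose size stays $O(N^2)$. To test whether a rule derives a guarded tuple, we pin its head variables with fresh unary relations and apply Theorem 3. There are $O(N^2)$ rounds of $O(N^2)$ tests. ∎

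## 5 Evaluation via Frames

The algorithm cuts the query into parts of bounded size. Each part sees the rest of the query through a few relations, which are computed recursively and need not be treelike. The next definition says that these relations stay easy when combined with any forest of the part.

**Definition 9.** Let $R\subseteq V(G)$, and let $F$ be an acyclic subgraph of $G[R]$. The graph $J(R,F)$ has vertex set $R$. Its edges are those of $F$, and a clique on $\partial D$ for each component $D$ of $G-R$. We call $R$ an *$s$-frame* of $G$ if $J(R,F)$ is $s$-separable for every such $F$.

Note that $G[R]$ itself may have large treewidth. Our structure theorem, proved in Section 6, is the following.

**Theorem 10.** *For all $t,\tau,b$, one can compute $\rho$ such that, whenever $\mathrm{tw}_t(G)\le\tau$, every set of at most $b$ vertices of $G$ is contained in a $(\tau+1)$-frame with at most $\rho$ vertices.*

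We use the treewidth of the instance only through the following known property.

**Lemma 11.** *Given $\rho$ and an instance $I$ of treewidth $k$, we can compute, in time $O_{k,\rho}(N^2)$, a linear order on $\mathrm{dom}(I)$ and sets $\mathrm{Up}(a)$ of size at most $(k+1)^\rho$ with the following property. If a walk of length at most $\rho$ in the primal graph starts at $a$ and ends at its smallest element $a'$, then $a'\in\mathrm{Up}(a)$.*

*Proof.* Compute a rooted tree decomposition of width $k$ [5]. Order the elements by the depth of their topmost bag, with those nearer the root being smaller. Add edges to make each bag a clique. The smaller neighbors of an element then lie in its topmost bag, so they are pairwise adjacent and there are at most $k$ of them.

Take a shortest path from $a$ to $a'$ in this graph using only elements of the walk. It has no inner local maximum and it ends at its minimum, so it is decreasing. Let $\mathrm{Up}(a)$ consist of the ends of the decreasing paths of length at most $\rho$ from $a$. ∎

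*Proof of Theorem 3.* Let $s=\tau+1$. Atoms without variables are checked directly.

**Decomposing the query.** A *piece* is a nonempty connected set $C\subseteq V(G)$ with $|\partial C|\le2s$. We start with the components of $G$. For a piece $C$, we choose an $s$-frame $R$ of $G[C\cup\partial C]$ that has at most $\rho$ vertices, contains $\partial C$, and meets $C$. It exists if $\rho$ is at least the bound of Theorem 10 for $b=2s+1$. For each component $D$ of $G[C\setminus R]$, the set $\partial D$ is a clique of an $s$-separable graph. By Lemma 1, $D$ is a piece, and we recurse on it. This creates at most $N$ pieces.

Whether a tuple of $\rho$ vertices forms an $s$-frame depends only on which of them are equal, which are adjacent, and which have neighbors in a common component of the rest of the graph. This is expressible in monadic second-order logic. If $G$ has treewidth at most $\rho$, we can thus find $R$, one vertex at a time, in time $O_{s,\rho}(N^2)$ by Courcelle's theorem.

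The treewidth of $G$ is bounded in terms of $t$ and $\tau$ by the grid theorem, because $G$ excludes a subdivision of the $(\tau+1)\times(\tau+1)$ grid. So we try $\rho=1,2,\dots$ until both the treewidth test [5] and the construction succeed. The final $\rho$ is bounded by a computable function of $t$ and $\tau$.

**Tables.** For each piece $C$, bottom-up, we compute the set $\mathrm{Tab}(C)$ of maps $\partial C\to\mathrm{dom}(I)$ that extend to $C\cup\partial C$ so as to satisfy all atoms on these variables. Then $I\models Q$ iff $\mathrm{Tab}(C)\ne\emptyset$ for each component $C$ of $G$.

Let $R$ be the frame of $C$. Call $h:R\to\mathrm{dom}(I)$ *valid* if it satisfies the atoms on $R$, and $h|_{\partial D}\in\mathrm{Tab}(D)$ for every component $D$ of $G[C\setminus R]$. The variables of an atom form a clique, so each atom on $C\cup\partial C$ lies within $R$ or within some $D\cup\partial D$. Hence $\mathrm{Tab}(C)$ consists of the restrictions of the valid maps to $\partial C$.

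**One decomposition per order.** We try every linear order $\prec$ on $R$. For $v\in R$, let $K_v$ be the component of $v$ in $G[\{u\in R:u\succeq v\}]$.

Build a forest $F$ by inserting the vertices in decreasing order. Join each new vertex, by one edge of $G$, to every existing component that it is adjacent to. By induction, each $K_v$ is connected in $F$.

By Lemma 1, $J(R,F)$ has a tree decomposition with bags of size at most $3s+1$, one of which contains $\partial C$. Replace each bag $X$ by

$$X^+=\{v\in R: K_v\cap X\ne\emptyset\}\supseteq X.$$

The bags containing $v$ are now those that met the connected set $K_v$, so they form a subtree. If $uv$ is an edge of $G[R]$ with $u\prec v$, then $v\in K_u\cap K_v$, so some $X^+$ contains both $u$ and $v$. We thus have a tree decomposition of $G[R]$. Each atom on $R$, each $\partial D$, and $\partial C$ lies in one of its bags.

**Few candidates per bag.** For $v\in X^+\setminus X$, fix $x_v\in K_v\cap X$. A *candidate* for $X^+$ is a map $g:X^+\to\mathrm{dom}(I)$ with $g(v)\in\mathrm{Up}(g(x_v))$ for all such $v$. There are at most $|\mathrm{dom}(I)|^{3s+1}(k+1)^{\rho^2}$ candidates.

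We keep those that satisfy all atoms and tables whose variables lie in $X^+$. Semijoins along the tree [23] then yield the projection on $\partial C$ of the join of these relations. We let $\mathrm{Tab}(C)$ be the union of the results over all orders.

Every tuple of such a join is valid. Conversely, let $h$ be valid, and consider an order with $u\prec v$ whenever $h(u)<h(v)$. There is a path from $x_v$ to $v$ inside $K_v$. Its image under $h$, with consecutive repetitions removed, is a walk of length less than $\rho$ whose smallest element is $h(v)$. By Lemma 11, $h(v)\in\mathrm{Up}(h(x_v))$. So $h$ restricts to a candidate on every bag, and belongs to the join for this order.

Checking a candidate takes time $O(N^2)$, there are at most $N$ pieces, and $3s+1=3\tau+4$. The time bound follows. ∎

Orders as in Lemma 11, with sets of bounded size, can also be computed on any class of instances of bounded expansion [24, 11]. So the algorithm works on planar instances too. As graphs of treewidth 2 are planar, the dichotomy is the same there.

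## 6 Finding Frames via Routers

We now prove Theorem 10, fixing $t$ throughout. The aim is to choose $R$ so that each clique of $J(R,F)$ can be imitated by long and thick connections that exist in $G$.

**Definition 12.** Let $B$ and $\Omega$ be disjoint vertex sets of $G$. A *router for $B$ in $\Omega$* is a template $M$ with $B\subseteq V(M)$ such that:

- **(R1)** $M[t]$ has a model in $G[B\cup\Omega]$ in which each $v\in B$ belongs to the branch set of $v$;
- **(R2)** no path of plain edges joins two distinct vertices of $B$;
- **(R3)** for every $X\subseteq V(M)$, all but at most $|X\setminus B|$ vertices of $B\setminus X$ lie in a single component of $M-X$.

**Basic routers.** If $|B|\le1$, the edgeless template on $B$ is a router.

Next, suppose that $\Omega$ contains $t|B|^2$ disjoint connected sets, each adjacent to all of $B$. Then the complete graph on $B$ with thick edges is a router, which we call a *thick clique*. Indeed, we can use $t$ of the sets as the middle vertices of each edge.

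The next lemma finds a router around part of any large set of vertices.

**Lemma 13.** *For all $w,b$, one can compute $m$ with the following property. Let $G$ have treewidth at most $w$, and let $B,Y\subseteq V(G)$ with $|B|\le b$ and $|Y|\ge m$. Then there are disjoint sets $\Omega,Z\subseteq V(G)$ such that $\Omega\cap B=\emptyset$, $|\Omega\cap Y|\ge b$, $\partial\Omega\subseteq Z$, and $Z$ has a router in $\Omega$.*

*Proof sketch.* A tree decomposition yields a long chain of small separators, with vertices of $Y$ between them. Ramsey's theorem makes the chain uniform. We then find either a thick clique, or a strip traversed by disjoint paths that are repeatedly connected to each other. In the second case, we keep only connections that are far apart, so that the path segments between them are long edges. The full proof is in Appendix A. ∎

**Routing or splitting.** If the boundary of a set has no router, then a few deletions make the boundary shrink.

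**Lemma 14.** *Let $G$ have treewidth at most $w$. Let $D\subseteq V(G)$, $B=\partial D$ and $b=|B|\ge2$, and let $m$ be as in Lemma 13. Then either $B$ has a router in $D$, or there is $Y\subseteq D$ with $|Y|<m$ such that $|\partial C|<b$ for every component $C$ of $G[D\setminus Y]$.*

*Proof.* We work in $G[D\cup B]$. Choose a smallest $Y\subseteq D$ such that every component of $G[D\setminus Y]$ has fewer than $b$ neighbors; the set $D$ itself qualifies. Suppose that $|Y|\ge m$. Take $\Omega$ and $Z$ from Lemma 13, and a set $Y_0\subseteq Y\cap\Omega$ of size $b$.

We claim that there are $b$ disjoint paths from $B$ to $Y_0$. Otherwise, Menger's theorem gives a separation $(A,A')$ with $B\subseteq A$ and $Y_0\subseteq A'$, whose separator $T$ has size less than $b$. It also gives $|T|$ disjoint paths from $T$ to $Y_0$ inside $A'$. The set $Y'=((Y\setminus A')\cup T)\setminus B$ is smaller than $Y$. Let $C'$ be a component of $G[D\setminus Y']$. It avoids $T$, so there are two cases.

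- If $C'\subseteq A'\setminus A$, then $\partial C'\subseteq T$, so $|\partial C'|<b$.
- If $C'\subseteq A\setminus A'$, then $C'$ lies in a component $C$ of $G[D\setminus Y]$. Each vertex of $\partial C'\setminus T$ is in $\partial C\setminus A'$. Each vertex of $\partial C'\cap T$ is in $C\cup\partial C$, and its path to $Y_0$ ends outside $C$, so this path meets $\partial C\cap A'$. As the paths are disjoint, $|\partial C'|\le|\partial C|<b$.

This contradicts the choice of $Y$, and proves the claim.

Each of the $b$ paths meets $Z$ before entering $\Omega$. Cut the path from $v\in B$ at its first vertex $z(v)$ in $Z$. The vertices $z(v)$ are distinct, and $z(v)\notin B$ unless $z(v)=v$. Take the router $M$ for $Z$. For each $v\in B\setminus Z$, add the vertex $v$ and a plain edge from $v$ to $z(v)$.

The result satisfies (R1) for $B$ in $D$, by contracting each path to an edge. It inherits (R2). For (R3), consider a set $X$, and the component given by (R3) for $M$ and $X\cap V(M)$. A vertex $v\in B\setminus X$ is connected to this component unless $z(v)\in(X\cap Z)\setminus B$, or $z(v)$ is one of the at most $|(X\cap V(M))\setminus Z|$ exceptions for $M$. There are at most $|X\setminus B|$ such vertices. ∎

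*Proof of Theorem 10.* By the grid theorem, $G$ has treewidth at most some $w$ computable from $t$ and $\tau$. For $R\subseteq V(G)$, call $B$ an *interface* if $B=\partial D$ for a component $D$ of $G-R$. Let $\Omega_B$ be the union of all such components. We first find a small $R$ such that every interface $B$ has a router in $\Omega_B$.

Start with the given set as $R$, so that all interfaces have size at most $b$. For $i=b,b-1,\dots,2$, consider each interface $B$ of size $i$ that has no router in $\Omega_B$. There is no thick clique, so $\Omega_B$ has fewer than $ti^2$ components. Apply Lemma 14 to each of them, and add the resulting sets $Y$ to $R$. The new components have fewer than $i$ neighbors, and the other components are unchanged.

Round $i$ adds at most $|R|^i\,ti^2m$ vertices, where $m$ is given by Lemma 13 for $w$ and $i$. After it, all interfaces of size at least $i$ have routers. So the final $R$ has computably bounded size, and every interface $B$ has a router $M_B$ in $\Omega_B$.

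We show that $R$ is a $(\tau+1)$-frame. Let $F$ be an acyclic subgraph of $G[R]$. Form $H$ from the vertices of $R$, the edges of $F$ labeled plain, and all the routers $M_B$, taken disjoint outside $R$. Keep one edge from each set of parallel edges. By (R2), the plain edges form a forest, so $H$ is a template. The sets $\Omega_B$ are disjoint, so the models of (R1) combine into a model of $H[t]$ in $G$. Hence $\mathrm{tw}(H)\le\tau$.

Let $T\subseteq R$. By Lemma 1, there is $X\subseteq V(H)$ with $|X|\le\tau+1$ such that each component of $H-X$ contains at most half of $T$. Let $X'$ consist of $X\cap R$ and, for every $B$, the exceptions given by (R3) for $X\cap V(M_B)$. The sets $V(M_B)\setminus B$ are disjoint from each other and from $R$, so $|X'|\le|X|$.

Any two vertices that are adjacent in $J(R,F)-X'$ lie in the same component of $H-X$. So each component of $J(R,F)-X'$ contains at most half of $T$, as required. ∎

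## 7 Lower Bounds

A *binary CSP on a graph $H$* has a domain $[d]$ and, for each edge $e=uv$ (oriented arbitrarily), a relation $C_e\subseteq[d]^2$. It asks for a map $V(H)\to[d]$ that satisfies all the relations. We use two known results.

**Theorem 15** ([19], in the form given in [9])**.** *Assume ETH. There is $\alpha>0$ such that, for every fixed graph $H$ of treewidth $w\ge2$, binary CSPs on $H$ cannot be solved in time $O(d^{\alpha w/\log w})$.*

**Theorem 16** ([8])**.** *Every graph of treewidth at least $\tau$ has a topological minor with $\tau^{O(1)}$ vertices and treewidth $\Omega(\tau/\mathrm{polylog}\,\tau)$.*

**From CSPs to treelike instances.** Long and thick edges can simulate arbitrary constraints. Plain edges cannot, but they form a forest, so it suffices that each variable remember logarithmically many others.

**Lemma 17.** *Let $H$ be a template with $n$ vertices, none of them isolated. There is $h\le2\log_2n+2$ such that any binary CSP on $H$ can be transformed, in time $O_H(d^{h+2})$, into a CQ $Q$ and an instance $I$ over a binary signature with the following properties:*

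- *the CSP is satisfiable iff $I\models Q$;*
- *the primal graph of $Q$ is a minor of an inflation of $H$;*
- *$I$ has treewidth at most 4.*

*If all edges are long, or all are thick, then $h=1$ and $I$ has treewidth at most 2. If all are long, the signature consists of three fixed relations.*

*Proof.* **Ancestors.** We split each tree of the plain forest recursively, counting vertices with no plain edge as trees. We maintain that each subtree $C$ to be split has at most two neighbors in the forest. Let $g$ be a *centroid* of $C$, i.e., a vertex such that the components of $C-g$ have size at most $|C|/2$.

If $C$ has at most one neighbor, choose $v=g$. Otherwise, choose the vertex $v\in C$ nearest to $g$ on the path between the two neighbors. Call $C$ the subtree of $v$, and recurse on the components of $C-v$. The vertices chosen for them are the *children* of $v$.

Each component has at most two neighbors. In the second case, those with two neighbors avoid $g$, so they have size at most $|C|/2$. Sizes thus halve every two levels. Hence the set $\mathrm{anc}(v)$ of ancestors of $v$, including $v$, has size at most some $h\le2\log_2n+2$. For every plain edge, one end is an ancestor of the other.

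The query has a variable $x_v$ for each $v\in V(H)$. The instance has two elements $z_0,z_1$, and an element $a=(v,\varphi)$ for each map $\varphi:\mathrm{anc}(v)\to[d]$. We say that $a$ has *type* $v$ and *value* $\mathrm{val}(a)=\varphi(v)$. We now encode each edge $e=uv$. Below, $a$ ranges over the elements of type $u$, and $a'$ over those of type $v$.

**Plain edges.** Add the atom $P_e(x_u,x_v)$. Add the fact $P_e(a,a')$ whenever one of the two maps extends the other and $(\mathrm{val}(a),\mathrm{val}(a'))\in C_e$.

**Thick edges.** For each $i\in[d]$, add a fresh variable $y$ and the atoms $L_{e,i}(x_u,y)$ and $L'_{e,i}(x_v,y)$. Add the following facts:

- $L_{e,i}(a,z_1)$ and $L'_{e,i}(a',z_0)$, for all $a$ and $a'$;
- $L_{e,i}(a,z_0)$, if $\mathrm{val}(a)\ne i$;
- $L'_{e,i}(a',z_1)$, if $(i,\mathrm{val}(a'))\in C_e$.

The $d$ fresh variables can all be mapped iff $(\mathrm{val}(a),\mathrm{val}(a'))\in C_e$.

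**Long edges.** Number these edges $e=1,2,\dots$, and let $\ell_e=3^ed^2$. List $C_e$ as $(p_1,q_1),(p_2,q_2),\dots$. Add to the query, with fresh variables, the path

$$\mathrm{Out}(x_u,y_0),\ E(y_0,y_1),\ \dots,\ E(y_{2\ell_e-1},y_{2\ell_e}),\ \mathrm{In}(y_{2\ell_e},x_v).$$

For each $a$, add a fresh $E$-path $a_0\to\dots\to a_{2\ell_e}$ and the fact $\mathrm{Out}(a,a_0)$. Add $E(a_{\ell_e+i-1},z_0)$ whenever $p_i=\mathrm{val}(a)$.

For each $a'$, add a fresh $E$-path $a'_{2\ell_e}\to\dots\to a'_0$ and the fact $\mathrm{In}(a'_0,a')$. Add $E(z_0,a'_{\ell_e-i-1})$ whenever $q_i=\mathrm{val}(a')$.

A match of the $E$-path of the query must start in a path of the first kind, created for some edge $e'$. It must end in a path of the second kind, created for some $e''$, and it visits $z_0$ exactly once. Counting steps gives

$$(\ell_{e'}+i)+(\ell_{e''}-i')=2\ell_e,\qquad 1\le i,i'\le d^2.$$

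Reducing modulo $d^2$ gives $i=i'$. Then $3^{e'}+3^{e''}=2\cdot3^e$, so $e'=e''=e$. Hence a match exists exactly when $x_u$ and $x_v$ are mapped to elements of types $u$ and $v$ whose values form a pair of $C_e$.

**Correctness.** Each gadget forces the types of its two ends, and its constraint on their values. So a match of $Q$ yields a solution. Conversely, a solution $\varphi$ yields a match that sends $x_v$ to $(v,\varphi|_{\mathrm{anc}(v)})$. The time bound and the shape of $Q$ are clear from the construction.

**Treewidth.** For each $(v,\varphi)$, create a bag containing it and the elements $(u,\varphi|_{\mathrm{anc}(u)})$, where $u$ ranges over the at most two neighbors of the subtree of $v$. If $v$ has a parent $v'$, attach this bag to the bag of $(v',\varphi|_{\mathrm{anc}(v')})$. Each such $u$ is $v'$ or a neighbor of the subtree of $v'$. So we obtain a decomposition of width at most 2 that covers the facts $P_e$.

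Once $z_0$ and $z_1$ are removed, the fresh paths are pendant, so the width stays at most 2. Adding $z_0$ and $z_1$ to all bags gives width at most 4.

Without plain edges, $h=1$. If all edges are long, the primal graph of $I$ is a forest plus the vertex $z_0$. If all are thick, it is an independent set plus $z_0$ and $z_1$. ∎

*Proof of Theorem 4.* For every $t$, there is a template $H_t$ of treewidth at least $\tau$ with $H_t[t]\in\mathcal G$. Take a topological minor $H'_t$ of $H_t$ as in Theorem 16, and discard its isolated vertices.

Each edge of $H'_t$ stands for a path of $H_t$. If this path has a long or thick edge, choose one and copy its label. Otherwise, label the edge plain. The plain edges form a forest, so $H'_t$ is a template. Contracting the rest of each path shows that $H'_t[t]$ is a minor of $H_t[t]$, so it is in $\mathcal G$.

There are finitely many templates with $\tau^{O(1)}$ vertices. So one of them, say $H$, occurs for infinitely many $t$. Then all inflations of $H$, and all their minors, are in $\mathcal G$.

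By Lemma 17, an evaluation algorithm running in time $O(N^\gamma)$, with $\gamma\ge1$, solves binary CSPs on $H$ in time $d^{O(\gamma\log\tau)}$. For large $\tau$, Theorem 15 then gives $\gamma=\Omega(\tau/\mathrm{polylog}\,\tau)$, with absolute constants. It remains to choose $c$, and then $\tau_0$, large enough. ∎

*End of the proof of Theorem 6.* Suppose that (4) holds with degree $c\ge1$, and that (2) fails. For every $r$, some $\mathcal G_j$ contains all subdivisions or all thickenings of the $r\times r$ grid. By Lemma 17, binary CSPs on this grid can be solved in time $O(d^{3c})$. For large $r$, this contradicts Theorem 15. ∎

*Proof of Corollary 7.* Finding an $r$-clique is a binary CSP on $K_r$, and the constants of Lemma 17 are computable from $H$. With long edges, the query graph is obtained from $K_r$ by subdividing edges, so its treewidth, pathwidth and feedback edge number are $O(r^2)$. With thick edges, it has vertex cover number at most $r$ and treedepth at most $r+1$. ∎

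## 8 Conclusion

For minor-closed query classes, with the signature in the input and under ETH, persistent treewidth determines the degree of evaluation on treelike instances up to a polylogarithmic factor. It also determines exactly which parameterizations are FPT. The constants in our algorithm come from Ramsey arguments and are very large, so it is not meant to be practical.

Two restrictions remain. First, the lower bounds need closure under minors. Without it, adding atoms can make a query easier, as bounded simplicial width shows [1]. A classification for classes closed only under induced minors would need a different measure.

Second, thick edges use an unbounded number of relation names. If each $\mathcal G_j$ excludes some $K_{2,m}$, only subdivided grids matter, and Theorem 6 holds on the fixed signature of Lemma 17. We leave the general fixed-signature case open.

## A Proof of Lemma 13

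Let $p=w+1+b$. A *chain* is a sequence of separations $(A_i,A'_i)$ with $A_1\subseteq A_2\subseteq\cdots$ and $A'_1\supseteq A'_2\supseteq\cdots$. It is *rich* if, for each pair of consecutive indices, some vertex of $Y$ lies outside $A_i\cup A'_{i+1}$. Subsequences of rich chains are rich.

We build a rich chain and refine it three times. At each step, the resulting length can be made as large as we wish by taking $m$ computably large in terms of $p$ and that length.

**A long chain.** Take a rooted tree decomposition of width at most $w$ in which nodes have at most two children, and add $B$ to every bag. For a node $x$, let $A'_x$ be the union of the bags in its subtree. Let $A_x$ be the union of its own bag and $V(G)\setminus A'_x$. Set $y(x)=|Y\setminus A_x|$.

We have $y\ge m-p$ at the root and $y=0$ at the leaves. Every inner node $x$ has a child $x'$ with $y(x)\ge y(x')\ge y(x)/2-p$. Following such children gives a chain on which the number of values of $y$ grows with $m$.

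Keep nodes whose values differ by more than $p$. Then $A_{i+1}\setminus A_i$ contains more than $p$ vertices of $Y$, and one of them is outside the separator $A_{i+1}\cap A'_{i+1}$. So the chain is rich. Its separators contain $B$ and have size at most $p$.

**Disjoint separators.** By the sunflower lemma, we pass to a subchain in which any two separators have the same intersection $U\supseteq B$. Remove $U$ from all the sets. We obtain a rich chain in $G-U$ with pairwise disjoint separators. In particular, $A_i\cap A'_j=\emptyset$ for $i<j$.

**Lanes.** Color each pair $i<j$ by the maximum number of disjoint paths from $A_i$ to $A'_j$ in $G-U$. By Ramsey's theorem, we may assume that all pairs have the same color $\ell\le p-|U|$. Fix $\ell$ such paths for the first and last indices, and call them *lanes*.

By Menger's theorem, for each $i$ there is a separation with a separator of size $\ell$ that lies between the members $2i-1$ and $2i$ of the chain. We replace the chain by these separations. The new chain is rich and has disjoint separators, thanks to the gaps between the old members $2i$ and $2i+1$.

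Each separator now consists of exactly one vertex of each lane. Hence a lane meets the *window* $W_{ij}=A'_i\cap A_j$ exactly in its subpath between the separators $i$ and $j$.

**Uniform windows.** For a lane $P$, let $K_{ij}(P)$ be the component of $G[W_{ij}]$ that contains this subpath. Color the pair $i<j$ by recording, for every lane $P$:

- the lanes that meet $K_{ij}(P)$;
- the vertices of $U$ adjacent to $K_{ij}(P)$;
- whether $K_{ij}(P)$ meets $Y$.

The number of colors is bounded in terms of $p$. By Ramsey's theorem, we may assume that the chain has indices $1,\dots,n$, with $n$ as large as needed, and that all pairs have the same color. Truncate the lanes to $W_{1n}$.

**Case 1: no $K_{ij}(P)$ meets $Y$.** This includes the case $\ell=0$. For each $i<n$, take a vertex of $Y$ outside $A_i\cup A'_{i+1}$. Its component in $G[W_{i,i+1}]$ meets no lane, so it avoids both separators and is a component of $G-U$.

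These $n-1$ components are distinct. For large $n$, at least $\max(b,tp^2)$ of them have the same neighborhood $Z\subseteq U$. Let $\Omega$ be their union. Then $Z$ has a thick clique in $\Omega$, and the other requirements hold.

**Case 2: the sets $K_{ij}(P_0)$ meet $Y$, for some lane $P_0$.** Let $\mathcal P$ be the set of lanes, and $U'$ the subset of $U$, recorded for $P_0$. Let $Z$ consist of $U'$ and both ends of each lane of $\mathcal P$, so that $|Z|\le2p$. Let $\Omega=K_{1n}(P_0)\setminus Z$.

The set $\Omega$ avoids $U$, hence $B$. It also avoids the first and last separators, so its neighbors outside $U$ lie in $K_{1n}(P_0)$. Thus $\partial\Omega\subseteq Z$.

Take $n\ge(t+2)(2p^2+1)$. The *slots* are the sets $K_{i,i+1}(P_0)$ for $i=(t+2)a$ with $1\le a\le2p^2$. They are disjoint connected subsets of $\Omega$. Each slot meets exactly the lanes of $\mathcal P$, is adjacent to every vertex of $U'$, and meets $Y$. In particular, $|\Omega\cap Y|\ge b$. The lanes of $\mathcal P$ traverse the slots in order. Each has at least $t$ vertices strictly between two consecutive slots, and likewise between either of its ends and the nearest slot.

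Group the slots into $2p$ *blocks* of $p$ consecutive slots. In every block, we choose paths called *rungs*, using a different slot for each.

- First, start with the set of lanes $\{P_0\}$. While it differs from $\mathcal P$, take a shortest path in a new slot from a lane in the set to a lane outside it, and add that lane to the set.
- Then, for each $u\in U'$, take a shortest path from $u$ to a lane, with all vertices other than $u$ in a new slot.

This uses $|\mathcal P|-1+|U'|\le p$ slots. The inner vertices of the rungs avoid all lanes.

We define the template $M$. Its vertices are $Z$ and the ends of the rungs. Each rung gives a plain edge. Each lane segment between consecutive vertices of $M$ gives a long edge.

A slot contains at most one rung end on each lane, so these segments have at least $t$ inner vertices. This proves (R1). The plain edges form disjoint single edges and stars centered in $U'$, and no lane end has a plain edge. So $M$ is a template that satisfies (R2).

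For (R3), first suppose that there are no rungs. Then $M$ is a single long edge, and there is nothing to prove. Otherwise, let $X\subseteq V(M)$. We may assume $|X\setminus Z|<2p$, as $|Z|\le2p$. Then there is a block in which no rung end on a lane belongs to $X$.

These rung ends are consecutive on each lane, and the rungs of the block connect all lanes of $\mathcal P$. So they induce a connected subgraph of $M-X$, which is adjacent to every vertex of $U'$. Each lane end is joined to this subgraph by an initial or final portion of its lane. The sets of inner vertices of these portions are pairwise disjoint and avoid $Z$. Hence at most $|X\setminus Z|$ vertices of $Z\setminus X$ are separated from the subgraph, which proves (R3). ∎

## B Proof of Proposition 5

Recall that a *wall* is a subdivision of a hexagonal grid, taken without vertices of degree one, so that it is 2-connected. By the grid theorem, every graph of large enough treewidth contains a wall of any prescribed size as a subgraph.

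An *array* consists of disjoint walls, called *cells*, indexed by the vertices of the $(2r-1)\times(2r-1)$ grid. Neighboring cells are joined by pairwise disjoint paths whose inner vertices avoid all cells. By taking well-spaced subwalls, any large enough wall contains an array whose cells have any prescribed size.

Let $H$ be a template of large treewidth. Take an array in $H$ whose cells are large enough to contain arrays themselves. If every cell has a thick edge, keep this array. Otherwise, take an array inside a cell with no thick edge. Each of its cells contains a cycle, and the plain edges form a forest, so each of its cells has a long edge. In both cases, we have an array with a chosen edge in each cell, and the chosen edges are all long or all thick.

Contract each cell with two odd coordinates to a vertex. Delete each cell with two even coordinates, along with the paths leading to it. Each remaining cell has two distinct attachment vertices. By 2-connectivity, they are joined within the cell by a path through the chosen edge. Keep only this path, and contract it and the two connecting paths down to the chosen edge.

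Performing the same operations on $H[t]$ shows that it has, as a minor, the subdivision or the thickening of the $r\times r$ grid with parameter $t$.

Now let $\mathcal G$ be minor-closed, with persistent treewidth large enough for this argument. For every $t$, it contains such an $H[t]$, hence one of these two inflations of the grid. One of the two kinds occurs for infinitely many $t$, and therefore for all $t$. ∎
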